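\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}_T(\mathcal{P}_\Delta)}

\title{Minimax Lower Bounds for Transfer Learning\\ from Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data from a source task can replace data from a target task only up to a point. Mousavi Kalan, Fabian, Avestimehr and Soltanolkotabi quantified this with a three-regime minimax lower bound for linear regression and for two one-hidden layer ReLU models. In this paper we give a short, self-contained proof of their theorem. We draw the target parameter as a matrix of random signs, compare the labels with pure noise, and apply Jensen's inequality once. The same computation covers all models and regimes, and it uses no packing, hypothesis test or information inequality. It also improves the bound on the excess risk by a factor of at least $35$ and removes the assumption on the dimension.
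\end{abstract}

\section{Introduction}

When labels for a task are scarce, it is natural to borrow labels from a related one. How much this can help depends on the two sample sizes and on the distance between the tasks. Mousavi Kalan, Fabian, Avestimehr and Soltanolkotabi \cite[Theorem 1]{KFAS} proved a lower bound in these terms for regression with linear models and one-hidden layer networks. Their proof combines Fano's inequality with two packing constructions, pairwise Kullback--Leibler estimates, an optimization of each packing radius, and an inequality for the arc-cosine kernel. This leads us to ask:

\emph{How much of this machinery does the bound need? Is there one elementary reason behind all three regimes?}

Here is such a reason. Suppose that $m$ random signs are encoded, in any way, into a signal of mean energy $P$, which is then observed in standard Gaussian noise. Every estimate of the signs has mean squared error at least $m-P$. This follows from a shift in a Gaussian integral, the bound $\cosh u\le e^{u^2/2}$, and Jensen's inequality. We place the signs in the target parameter and scale them so that $P\le m/2$. The source parameter either equals the target parameter or is zero. These two choices give the whole theorem.

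\medskip
\noindent\textbf{Related work.} Lower bounds for transfer learning usually pass through a testing problem; see \cite{LCL} for sparse regression and \cite{RCS} for classification. Our two choices of source are standard: a source that does not vary with the target appears in \cite{KFAS}, and one that equals the target appears in \cite{LCL}.

Two later works are closest to ours. Zhang, Blanchet, Ghosh and Squillante \cite{ZBGS} treat fixed-design linear regression by diagonalizing the two Gram matrices, passing to sufficient statistics, and applying Le Cam's method in each coordinate. Chakraborty and Maity \cite{CM} use Assouad's lemma for parameter estimation from several sources, and with one source their rate has the same form as \eqref{Bstar} below. Both papers also prove matching upper bounds, which we do not. Their settings differ from the random-design ReLU models of \cite{KFAS}, although Assouad's method can be adapted to these models. That route rounds the estimator to a test, bounds the error of each coordinate through total variation, and controls total variation by a divergence between neighboring hypotheses. Our proof has none of these steps. The only property of the regression functions that it uses on the training data is their energy.

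The ingredients are known. The inequality in Lemma~\ref{lem} can be obtained by combining the capacity bound for the Gaussian channel with an entropy bound for random signs; see \cite[Section III]{ACLST} and \cite{IMR} for bounds of the latter kind. Our direct proof of it is an instance of the Donsker--Varadhan change of measure, whose use for Bayes risks is developed in \cite{Zh,EVG}. Removing a ReLU by reflecting a symmetric input is an idea of Goel, Klivans and Meka \cite{GKM}; see also \cite{GKLW}. Our contribution is to combine these ideas into a short proof of the full theorem of \cite{KFAS}.

\section{Problem Setup}

We recall the setting of \cite{KFAS}, in a notation that treats its three models together. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Transfer Learning Models}\label{models}

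The learner sees $n_S\ge0$ source samples and $n_T\ge1$ target samples, all independent. A sample from domain $*\in\{S,T\}$ is a pair $(x_*,y_*)\in\R^d\times\R^k$ with
\[
y_*=f(\theta_*;x_*)+w_*,\qquad x_*\sim\mathcal N(0,\Sigma_*),\qquad w_*\sim\mathcal N(0,\sigma^2I_k),
\]
where $w_*$ is independent of $x_*$ and $\sigma>0$. Only the matrices $\theta_S$ and $\theta_T$ are unknown. Let $\varphi(u)=\max\{u,0\}$ act entrywise. The table lists the models, together with a feature map $\psi$ and constants $L,\kappa$ for each.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Model & $f(\theta;x)$ & size of $\theta$ & $\psi(x)$ & $L$ & $\kappa$\\
\hline
Linear & $\theta x$ & $k\times d$ & $x$ & $1$ & $1$\\
Fixed output layer $V\in\R^{k\times\ell}$ & $V\varphi(\theta x)$ & $\ell\times d$ & $x$ & $\|V\|$ & $\frac14\sigma_{\min}^2(V)$\\
Fixed input layer $W\in\R^{\ell\times d}$ & $\theta\varphi(Wx)$ & $k\times\ell$ & $\varphi(Wx)$ & $1$ & $1$\\
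\hline
\end{tabular}
\end{center}
Here $\sigma_{\min}(V)=\min_{\|u\|=1}\|Vu\|$, as in the proof in \cite{KFAS}. When $k<\ell$ one could instead read $\sigma_{\min}(V)$ as the $k$th singular value. Section~\ref{unbounded} proves the theorem of \cite{KFAS} under that reading too.

Put $\Gamma_*=\E[\psi(x_*)\psi(x_*)^\top]$. In the first two models $\Gamma_*=\Sigma_*$. In the third it is the matrix $\widetilde\Sigma_*$ of \cite{KFAS} (see Section~\ref{kernel}). We exclude the degenerate cases $V=0$ and $\Gamma_T=0$. The matrix $\Gamma_T$ may be singular, and $\Gamma_T^{-1/2}$ denotes the pseudoinverse of $\Gamma_T^{1/2}$.

\subsection{Minimax Framework for Transfer Learning}

We need two facts about the models, both proved in Section~\ref{proofprop}.

\begin{proposition}\label{prop}
In each model, for all $\theta,\theta'$ and $*\in\{S,T\}$,
\begin{align}
\E\|f(\theta;x_*)\|^2&\le L^2\,\|\theta\,\Gamma_*^{1/2}\|_F^2,\label{energy}\\
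\E\|f(\theta;x_T)-f(\theta';x_T)\|^2&\ge\kappa\,\|(\theta-\theta')\Gamma_T^{1/2}\|_F^2.\label{error}
\end{align}
\end{proposition}

The norm in \eqref{error} also measures how far apart two tasks are.

\begin{definition}[Transfer distance]
Let $\rho(\theta,\theta')=\|(\theta-\theta')\Gamma_T^{1/2}\|_F$. For $\Delta\ge0$, let $\mathcal P_\Delta$ be the set of pairs $(\theta_S,\theta_T)$ with $\rho(\theta_S,\theta_T)\le\Delta$.
\end{definition}

The minimax risk is
\begin{equation}\label{risk}
\Risk=\inf_{\widehat\theta}\ \sup_{(\theta_S,\theta_T)\in\mathcal P_\Delta}\E\|y_T-f(\widehat\theta;x_T)\|^2.
\end{equation}
The infimum is over measurable functions $\widehat\theta$ of the training data. The expectation is over these data and a fresh target sample $(x_T,y_T)$.

\section{Main Results}

The bound is expressed through the following quantities from \cite{KFAS}.

\begin{definition}[Effective dimension]
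Let $p$ be the number of rows of $\theta$. Put $m=p\operatorname{rank}(\Gamma_T)$ and $D=m-1$.
\end{definition}

\begin{definition}[Transfer coefficients]
For $*\in\{S,T\}$ put $r_*=L^2\|\Gamma_*^{1/2}\Gamma_T^{-1/2}\|^2$, so that $r_T=L^2$. The effective sample sizes are $N_*=r_*n_*$.
\end{definition}

In this notation, \cite[Theorem 1]{KFAS} states that if $D\ge20$, then $\Risk\ge\kappa B+k\sigma^2$ in each of the three models, where
\[
B=\begin{cases}
\dfrac{\sigma^2D}{256N_T},&\text{if }\Delta\ge\sqrt{\frac{\sigma^2D\log2}{N_T}},\\[2ex]
\dfrac{\Delta^2}{100}\Big(1-0.8\,\dfrac{N_T\Delta^2}{\sigma^2D}\Big),&\text{if }\frac1{45}\sqrt{\frac{\sigma^2D}{N_S+N_T}}\le\Delta<\sqrt{\frac{\sigma^2D\log2}{N_T}},\\[2ex]
\dfrac{\Delta^2}{1000}+\dfrac{6}{1000}\,\dfrac{\sigma^2D}{N_S+N_T},&\text{if }\Delta<\frac1{45}\sqrt{\frac{\sigma^2D}{N_S+N_T}}.
\end{cases}
\]
We prove the following stronger statement, which has no condition on $D$.

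\begin{theorem}\label{thm}
In each of the three models, $\Risk\ge\kappa B^\star+k\sigma^2$, where
\begin{equation}\label{Bstar}
B^\star=\max\left\{\frac{\sigma^2m}{4(N_S+N_T)},\ \min\Big\{\frac{\Delta^2}{2},\ \frac{\sigma^2m}{4N_T}\Big\}\right\}.
\end{equation}
This remains true if the supremum in \eqref{risk} is restricted to pairs with $\rho(\theta_S,0)^2\le2B^\star$ and $\rho(\theta_T,0)^2\le2B^\star$.
\end{theorem}

Theorem~\ref{thm} contains the theorem of \cite{KFAS}, because $m\ge D$ gives $B^\star\ge35B$ in every regime:
\begin{itemize}
\item\textbf{Large distance.} Since $\log2>\frac12$, we have $\frac{\Delta^2}2\ge\frac{\sigma^2D}{4N_T}$. Hence $B^\star\ge\frac{\sigma^2D}{4N_T}=64B$.
\item\textbf{Moderate distance.} Both entries of the minimum in \eqref{Bstar} are at least $\frac{\Delta^2}{4\log2}\ge0.35\Delta^2$, while $B\le0.01\Delta^2$.
\item\textbf{Small distance.} Here $B\le0.007\frac{\sigma^2D}{N_S+N_T}$, while $B^\star\ge0.25\frac{\sigma^2D}{N_S+N_T}$.
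\end{itemize}

\section{Proof of Theorem \ref{thm}}

We first prove the inequality described in the introduction. The variable $X$ will be the list of training inputs.

\begin{lemma}\label{lem}
Let $\xi$ be uniform on $\{-1,1\}^m$, let $g\sim\mathcal N(0,I_n)$, and let $X$ be a random vector, all three independent. Let $\mu=\mu(\xi,X)\in\R^n$ be square integrable. Then every measurable $\R^m$-valued function $z$ satisfies
\[
\E\|z(X,\mu+g)-\xi\|^2\ \ge\ m-\E\|\mu\|^2.
\]
\end{lemma}

\begin{proof}
For fixed $v\in\R^m$, the bound $\cosh u\le e^{u^2/2}$ gives
\begin{equation}\label{cosh}
\E\,e^{-\|v-\xi\|^2/2}=e^{-m/2}\prod_{j=1}^m e^{-v_j^2/2}\cosh v_j\le e^{-m/2}.
\end{equation}
The standard Gaussian density $\gamma$ satisfies $\gamma(g)\,e^{-\langle\mu,g\rangle-\|\mu\|^2/2}=\gamma(\mu+g)$. Conditioning on $(\xi,X)$ and shifting the integral over $g$ by $\mu$, we get
\[
\E\exp\Big(-\tfrac12\|z(X,\mu+g)-\xi\|^2-\langle\mu,g\rangle-\tfrac12\|\mu\|^2\Big)
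=\E\exp\Big(-\tfrac12\|z(X,g)-\xi\|^2\Big)\le e^{-m/2}.
\]
The last step is \eqref{cosh}, which applies because $z(X,g)$ is independent of $\xi$. We may assume that the mean squared error is finite. By Jensen's inequality, the exponent on the left then has mean at most $-m/2$. Since $\E\langle\mu,g\rangle=0$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let the columns of $U$ be an orthonormal basis of the range of $\Gamma_T$, so that $\Gamma_T^{-1/2}\Gamma_T^{1/2}=UU^\top$. Let $\xi$ be a $p\times\operatorname{rank}(\Gamma_T)$ matrix of independent uniform signs, independent of all inputs and noise. It has $m$ entries. Set
\[
\tau=2B^\star,\qquad \varepsilon=\sqrt{\tau/m},\qquad \theta_T=\varepsilon\,\xi\,U^\top\Gamma_T^{-1/2}.
\]
Then $\rho(\theta_T,0)^2=\|\varepsilon\xi U^\top\|_F^2=\tau$. For each value of $\xi$, \eqref{energy} gives
\begin{equation}\label{persample}
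\E_{x_*}\|f(\theta_T;x_*)\|^2\le L^2\,\|\varepsilon\xi U^\top\|_F^2\,\|\Gamma_T^{-1/2}\Gamma_*^{1/2}\|^2=r_*\tau.
\end{equation}
Choose the source according to which term attains the maximum in \eqref{Bstar}.
\begin{itemize}
\item If it is the first, then $(N_S+N_T)\tau=\sigma^2m/2$. Take $\theta_S=\theta_T$.
\item Otherwise $\tau\le\Delta^2$ and $N_T\tau\le\sigma^2m/2$. Take $\theta_S=0$, so that $f(\theta_S;\cdot)=0$.
\end{itemize}
Either way, $(\theta_S,\theta_T)$ lies in $\mathcal P_\Delta$ and satisfies the restriction in the theorem.

Let $X$ list all training inputs. Stack all training labels and divide them by $\sigma$. The result is $\mu+g$, where $g$ is standard Gaussian noise and $\mu=\mu(\xi,X)$ consists of the noiseless labels divided by $\sigma$. Summing \eqref{persample} over all samples in the first case, and over the target samples in the second, gives $\E\|\mu\|^2\le m/2$.

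Given an estimator $\widehat\theta$, put $z=\varepsilon^{-1}\widehat\theta\,\Gamma_T^{1/2}U$, which is a function of $(X,\mu+g)$. Since $\theta_T\Gamma_T^{1/2}U=\varepsilon\xi$ and $\|U\|=1$, Lemma~\ref{lem} yields
\[
\E\,\rho(\widehat\theta,\theta_T)^2\ \ge\ \varepsilon^2\,\E\|z-\xi\|_F^2\ \ge\ \varepsilon^2m/2\ =\ B^\star.
\]
The noise in the fresh sample is centered and independent of everything else, so it adds $k\sigma^2$ to the prediction error. By \eqref{error}, the risk of $\widehat\theta$ averaged over $\xi$ is therefore at least $\kappa B^\star+k\sigma^2$. The supremum in \eqref{risk} is at least this average.
\end{proof}

\section{Appendix}

\subsection{Bounding the Energy and the Prediction Error (Proof of Proposition \ref{prop})}\label{proofprop}

By the definition of $\Gamma_*$, we have $\E\|\theta\psi(x_*)\|^2=\operatorname{tr}(\theta\Gamma_*\theta^\top)=\|\theta\Gamma_*^{1/2}\|_F^2$. In the first and third models $f(\theta;x)=\theta\psi(x)$, so \eqref{energy} and \eqref{error} hold with equality.

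In the second model, \eqref{energy} follows from $\|V\varphi(\theta x)\|\le\|V\|\,\|\theta x\|$. For \eqref{error}, let $h(x)=\varphi(\theta x)-\varphi(\theta'x)$. Since $\varphi(u)-\varphi(-u)=u$, we have $(\theta-\theta')x=h(x)-h(-x)$. As $x_T$ and $-x_T$ have the same law,
\[
\|(\theta-\theta')\Gamma_T^{1/2}\|_F^2=\E\|h(x_T)-h(-x_T)\|^2\le4\,\E\|h(x_T)\|^2.
\]
Together with $\|Vh(x)\|\ge\sigma_{\min}(V)\|h(x)\|$, this gives \eqref{error}.\qed

\medskip
The proof of Theorem~\ref{thm} is now complete. The remaining two subsections reconcile our conventions with those of \cite{KFAS}.

\subsection{The Matrices $\Gamma_*$ for a Fixed Input Layer}\label{kernel}

In \cite{KFAS} the matrix $\widetilde\Sigma_*$ is specified by its entries, which are values of the arc-cosine kernel \cite{CS}. To see that it equals $\Gamma_*$, let $a_i,a_j$ be rows of $W\Sigma_*^{1/2}$ at angle $\alpha\in[0,\pi]$. A standard Gaussian vector in a plane containing them has an independent uniform direction and a radius of mean square $2$. Hence
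\[
(\Gamma_*)_{ij}=\frac{\|a_i\|\|a_j\|}{\pi}\int_{\alpha-\pi/2}^{\pi/2}\cos u\,\cos(u-\alpha)\,du
=\|a_i\|\|a_j\|\,\frac{\sin\alpha+(\pi-\alpha)\cos\alpha}{2\pi},
\]
with value $0$ if either row vanishes. This is the formula in \cite{KFAS}.

\subsection{Unbounded Weights and the Meaning of $\sigma_{\min}(V)$}\label{unbounded}

The class $\mathcal P_\Delta$ places no bound on the weights. For the two network models this forces $\Risk=\infty$, so the theorem of \cite{KFAS} holds under either reading of $\sigma_{\min}(V)$. The reason is that a neuron may be inactive on the entire training set. Mourtada \cite[Proposition 1]{Mo} proved the corresponding fact for linear regression with a degenerate design.

In both models there is a parameter $\theta_0$ such that
\[
f(t\theta_0;x)=tF(x)\quad\text{for all }t\ge0,\qquad F(x)=v\,\varphi(a^\top x),\qquad v\ne0,\quad a^\top\Sigma_Ta>0.
\]
With a fixed output layer, take any such $a$, a nonzero column $v=Ve_i$, and $\theta_0=e_ia^\top$. With a fixed input layer, $\Gamma_T\ne0$ provides such a row $a^\top=e_i^\top W$; take $v=e_1$ and $\theta_0=e_1e_i^\top$.

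Generate the data for the pairs $(0,0)$ and $(t\theta_0,t\theta_0)$, both in $\mathcal P_\Delta$, from the same inputs and noise. With probability at least $2^{-n_S-n_T}$, every training input has $a^\top x\le0$. On this event the two data sets coincide, so an estimator returns the same predictor $\widehat f$ for both. In the $L^2$ norm of the target input law,
\[
\|\widehat f\|_{L^2}^2+\|\widehat f-tF\|_{L^2}^2\ge\tfrac12t^2\|F\|_{L^2}^2.
\]
The two risks therefore sum to at least $2^{-n_S-n_T-1}t^2\|F\|_{L^2}^2$, which tends to infinity with $t$.

This is why Theorem~\ref{thm} also records the bound over a restricted class, with $\sigma_{\min}(V)$ as defined in Section~\ref{models}. On that class the minimax risk is finite, by \eqref{energy} applied to the error of the estimator $\widehat\theta=0$. Our lower bound for networks thus does not rely on large weights.

\end{document}
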